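\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}

\title{A Curse of Dimensionality for Black-box Optimization of the Generalized Lax and Hopf Functionals, and the Horizon at Which It Begins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chow, Darbon, Osher and Yin evaluate the solution of a state-dependent Hamilton-Jacobi equation at a point by optimizing a Lax-type or Hopf-type functional of a single vector in $\R^d$. We show that this reduction can itself create a curse of dimensionality.

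We take the initial datum $|x|^2/2$ and smooth time-dependent Hamiltonians $\frac12(|p|^2-|x|^2)+h$, where $\|D^2h\|\le\eps<1$ and $h,\nabla h$ are bounded at the origin. No bound is placed on higher derivatives. In this class both formulas are exact for all times, and each functional has only one critical point. An iteration over curves computes the solution from a dimension-independent number of evaluations of the Hamiltonian and its gradient.

Nevertheless, at every horizon $t>\pi/(2\eps)$, any randomized algorithm that sees only the two functionals and their derivatives needs, in the worst case, exponentially many queries in $d$ to reach an accuracy that does not depend on $d$. For $\eps t\ge\pi/2+1$ the exponent is of order $d\eps t$, as it is for exhaustive search. The horizon is sharp to within one unit of time: for $t\le\pi/(2\eps)-1$, a dimension-independent number of first-order queries suffices, and so do polynomially many function values.
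\end{abstract}

\noindent{\footnotesize{\bf Mathematics Subject Classification (MSC2020)}: 35F21, 49L25, 49M05, 68Q17, 90C26, 90C60}

\section{Introduction}\label{sec1}

The cost of a grid method for a Hamilton-Jacobi partial differential equation (HJ PDE) grows exponentially with the dimension $d$. For state-independent Hamiltonians and convex data, Darbon and Osher \cite{DO} avoided the grid by evaluating the Hopf formula with convex optimization. Chow, Darbon, Osher and Yin \cite{CDOY} extended this idea to state-dependent Hamiltonians. Given a point $(x,t)$ and a vector $v\in\R^d$, they solve the bi-characteristic system
\begin{equation}\label{bichar}
\dot\gamma=\partial_pH(\gamma,p,s),\qquad \dot p=-\partial_xH(\gamma,p,s),\qquad \gamma(t)=x,\quad p(t)=v,
\end{equation}
and form the Lax and Hopf functionals
\begin{align}
\cF(v)&=g(\gamma(0))+\int_0^t\big(\langle p,\partial_pH\rangle-H\big)\,ds,\label{lax}\\
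\cG(v)&=g^*(p(0))+\int_0^t\big(H-\langle\partial_xH,\gamma\rangle\big)\,ds-\langle x,v\rangle.\label{hopf}
\end{align}
Here $g$ is the initial datum and $g^*$ is its convex conjugate. They conjectured that, under suitable hypotheses, the solution $\varphi(x,t)$ equals $\min\cF$ or $-\min\cG$. Yegorov and Dower \cite{YD} proved the first formula for large classes of convex Hamiltonians.

The algorithm of \cite{CDOY} passes $\cF$ or $\cG$ to a general-purpose optimizer, namely coordinate descent with finite differences. It restarts from a random point when the certificate $p(0)\in\partial g(\gamma(0))$ fails. The authors argue that eliminating the curve makes this more efficient than direct methods such as \cite{OSB}. They attribute an observed defect to local minima and suggest better optimizers as a remedy.

We ask how much a better optimizer can achieve. To isolate this question we work with the class $\cH$ of smooth time-dependent perturbations of $\frac12(|p|^2-|x|^2)$ whose Hessian has norm at most $\eps<1$, normalized at the origin and with no bound on higher derivatives (Section \ref{sec21}). We take $g=\frac12|x|^2$ and $x=0$. The control problem is then uniformly convex, both formulas are exact, the certificate is correct, and there are no spurious critical points.

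Let $Q_k$ be the worst-case number of queries that a randomized algorithm needs to compute $\varphi(0,t)$ to accuracy $\eta\in(0,1)$, when a query returns $\cF(v)$, $\cG(v)$ and their derivatives up to order $k$. Write $\Lambda=1+t+\log(1/\eta)$. Throughout, $c$ and $C$ are positive absolute constants. Our results are as follows.
\begin{enumerate}
\item \textbf{Beyond the critical horizon} (Theorem \ref{thmlower}). If $d\ge2$, $\Delta:=\eps t-\pi/2>0$ and $\eta\le c\min\{\eps,\Delta\}$, then
\[
Q_\infty>\tfrac1{10}\exp\big(c\,d\min\{\Delta,\Delta^2\}\big).
\]
\item \textbf{Before the critical horizon} (Theorem \ref{thmupper}). If $t\le\pi/(2\eps)-1$, then
\[
Q_1\le C\eps^{-5}\Lambda,\qquad Q_0\le Cd^3\eps^{-5}\Lambda.
\]
\end{enumerate}
Two elementary upper bounds, valid at every horizon, put the first result in context. Exhaustive search gives $Q_0\le C(5e^{3\eps t})^d\Lambda$ (Proposition \ref{propgrid}). So for $\Delta\ge1$ and large $d$, no optimizer improves on it by more than a constant factor in the exponent. On the other hand, a method that keeps the curve as its unknown needs a number of evaluations of $H$ and $\nabla H$ that is polynomial in $t$, $1/\eta$, $1/(1-\eps)$ and independent of $d$ (Proposition \ref{propcurve}). The exponential cost therefore comes from reducing the problem to a scalar function of one vector.

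The constant $\pi/2$ is a right angle. The derivative of the residual $R(v)=p(0)-\gamma(0)$ can turn vectors at a rate of about $\eps$ per unit time. Until it has turned some vector through a right angle, $R$ is monotone, and gradients of $|R|$ carry usable information. Once a right angle is available, we can make both functionals look like functions of the distance to a false minimizer. The way down from that point lies in an exponentially small set of directions.

Section \ref{sec2} fixes the model and discusses related work. Section \ref{sec3} proves the lower bound, and Section \ref{sec4} gives the algorithms.

\section{Review of the Two Principles and of Black-box Optimization}\label{sec2}

\subsection{Hamilton-Jacobi equations with convex-concave Hamiltonians}\label{sec21}

Fix $t>0$ and $\eps\in(0,1)$. We consider
\[
\partial_s\varphi+H(x,\nabla_x\varphi,s)=0\quad\text{in }\R^d\times(0,t),\qquad \varphi(x,0)=g(x)=\tfrac12|x|^2 .
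\]
For functions of $(x,p,s)$, the symbols $\nabla$ and $D^2$ refer to $(x,p)$. Matrices carry the operator norm. The class $\cH$ consists of the Hamiltonians that satisfy:
\begin{enumerate}
\item[(A1)] $H=\frac12(|p|^2-|x|^2)+h(x,p,s)$ with $h\in C^\infty(\R^{2d}\times[0,t])$;
\item[(A2)] $\|D^2h\|\le\eps$ everywhere;
\item[(A3)] $|h(0,0,s)|\le2$ and $|\nabla h(0,0,s)|\le2$ for all $s$.
\end{enumerate}
Assumption (A3) only fixes a scale. Every $H\in\cH$ is uniformly convex in $p$ and uniformly concave in $x$. Hence $\cL(x,q,s)=\max_p\{\langle p,q\rangle-H(x,p,s)\}$ is smooth and jointly convex in $(x,q)$. By the solution we mean the value function
\begin{equation}\label{value}
\varphi(x,t)=\inf_{\tilde\gamma(t)=x}\Big\{g(\tilde\gamma(0))+\int_0^t\cL(\tilde\gamma,\dot{\tilde\gamma},s)\,ds\Big\},
\end{equation}
which is a viscosity solution by dynamic programming. See \cite{RW} for the convex-concave theory.

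From now on $x=0$, and $R(v)=p(0)-\gamma(0)$. The certificate of \cite{CDOY} is the equation $R(v)=0$. We often use the backward time $\tau=t-s$, with a prime for $d/d\tau$. Then \eqref{bichar} becomes
\begin{equation}\label{back}
\gamma'=-p-\partial_ph,\qquad p'=-\gamma+\partial_xh,\qquad (\gamma,p)|_{\tau=0}=(0,v).
\end{equation}
The expressions $\gamma(0)$ and $p(0)$ always refer to $s=0$. The next lemma collects standard consequences of convexity.

\begin{Lemma}\label{basic}
Let $H\in\cH$, $m=e^{(1-\sqrt2\eps)t}$ and $L=e^{(1+\sqrt2\eps)t}$.
\begin{enumerate}
\item[(i)] For all $v$, we have $\cF(v)+\cG(v)=\frac12|R(v)|^2$ and $-\cG(v)\le\varphi(0,t)\le\cF(v)$.
\item[(ii)] $R$ is a diffeomorphism of $\R^d$ with $m|v-\tilde v|\le|R(v)-R(\tilde v)|\le L|v-\tilde v|$ and $|R(0)|\le2e^{2t}$.
\item[(iii)] The zero $v^*$ of $R$ is the only critical point of $\cF$ and of $\cG$, and $\varphi(0,t)=\cF(v^*)=-\cG(v^*)$.
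\end{enumerate}
\end{Lemma}

\begin{proof}
(i) The integrands in \eqref{lax} and \eqref{hopf} add up to $\frac{d}{ds}\langle p,\gamma\rangle$, which gives the identity. The number $\cF(v)$ is the cost of $\gamma$ in \eqref{value}, so $\varphi(0,t)\le\cF(v)$. Along $\gamma$ we have $\partial_q\cL=p$ and $\partial_x\cL=\dot p$. By convexity, any competitor $\tilde\gamma$ satisfies
\[
\int_0^t\cL(\tilde\gamma,\dot{\tilde\gamma},s)\,ds\ge\int_0^t\cL(\gamma,\dot\gamma,s)\,ds-\langle p(0),\tilde\gamma(0)-\gamma(0)\rangle .
\]
Adding $g(\tilde\gamma(0))\ge\langle p(0),\tilde\gamma(0)\rangle-g^*(p(0))$ shows that its cost is at least $\cF(v)-\frac12|R(v)|^2=-\cG(v)$.

(ii) Let $X(\tau)$ and $Y(\tau)$ be the derivatives of $p-\gamma$ and $p+\gamma$ with respect to $v$ in a unit direction $\be$. By \eqref{back} and (A2),
\begin{equation}\label{jacobi}
X'=X+\Xi_1,\quad Y'=-Y+\Xi_2,\quad |\Xi_1|^2+|\Xi_2|^2\le\eps^2(|X|^2+|Y|^2),\quad X(0)=Y(0)=\be .
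\end{equation}
Thus $\frac12(|X|^2-|Y|^2)'\ge(1-\eps)(|X|^2+|Y|^2)$, and $|Y|<|X|$ for $\tau>0$. It follows that $|\Xi_1|\le\sqrt2\eps|X|$, and so $m\le|X(t)|\le L$. Since $X(t)=DR(v)\be$, Hadamard's global inversion theorem gives the first claims. For $v=0$, the curve $Z=(\gamma,p)$ starts at the origin and satisfies $|Z'|\le2|Z|+2$. This bounds $R(0)$.

(iii) The first variation of the action gives $\nabla\cF=-(D_v\gamma(0))^{T}R$. By (i), $\nabla\cG=(D_vp(0))^{T}R$. Both matrices are invertible because $|Y(t)|<|X(t)|$ for every $\be$. The value at $v^*$ follows from (i).
\end{proof}

\subsection{The query model and its connection with earlier work}

\begin{Definition}
Let $k\in\{0,1,\infty\}$. A query of order $k$ at $v\in\R^d$ returns the exact derivatives of $\cF$ and $\cG$ at $v$ of all orders from $0$ to $k$. An algorithm knows $d,t,\eps,\eta$. It chooses each query, and its output, as a measurable function of a random seed and of the earlier answers. We denote by $Q_k$ the least $M$ for which some algorithm with at most $M$ queries of order $k$ returns, for every $H\in\cH$, a number within $\eta$ of $\varphi(0,t)$ with probability at least $2/3$.
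\end{Definition}

This is the usual oracle model \cite{NY}, and $Q_\infty\le Q_1\le Q_0$. It covers coordinate descent, momentum, Newton's method for $\cF$ or $\cG$, annealing and random restarts. It also covers the certificate, since Lemma \ref{basic}(i) reveals $|R(v)|$. It does not reveal the vector $R(v)$ or the trajectory.

Two difficulties of characteristic methods are well known. For nonconvex Hamiltonians, the viscosity solution need not be carried by any characteristic \cite{Roos}. That cannot happen in $\cH$. Also, shooting is exponentially sensitive to $v$ at long horizons \cite{AMR}. In $\cH$ this sensitivity is bounded independently of $d$ by Lemma \ref{basic}(ii), and our model has no rounding errors.

The closest lower bound we know is that of Kornowski and Shamir \cite{KS}. They show that getting near an approximately stationary point of a nonsmooth Lipschitz function takes exponentially many queries. We take from them the idea of a channel that leaves a hard-to-locate point in a random direction. Their function is assembled from norms and maxima, and its channel ends in a flat region. Here the function must be a quadratic in smooth bi-Lipschitz coordinates, and these coordinates must be generated by a convex-concave Hamiltonian in nearly the least possible time. Meeting these requirements is the content of Lemmas \ref{realize} and \ref{tilt}.

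Exponential bounds have also been obtained recently for deterministic algorithms seeking Goldstein stationary points \cite{DY}, and for stationary points of uniformly nondegenerate functions when queries are confined to a ball \cite{SZZ}. Our algorithms are randomized and may query anywhere.

\section{A lower bound for optimizing the Lax and Hopf functionals}\label{sec3}

We first show that the flow of a Lipschitz vector field can be inserted into both functionals as a change of variables. We then construct a flow that hides the minimizer.

Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For each $\nu>0$ there is $A>1$ such that, for any $r_0>0$, the function $\omega(\zeta)=\chi\big(\log(|\zeta|/r_0)/\log A\big)$ satisfies
\begin{equation}\label{cutoff}
\omega=1\ \text{ for }|\zeta|\le r_0,\qquad \omega=0\ \text{ for }|\zeta|\ge Ar_0,\qquad |\zeta||\nabla\omega|+|\zeta|^2\|D^2\omega\|\le\nu .
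\end{equation}

\begin{Definition}
A map $E:\R^d\to\R^d$ has \emph{duration} $T$ if it is the time-$T$ flow map of a vector field $b$ on $\R^d\times[0,T]$ with $\|Db\|\le1$ and $|b(0,s)|\le2$. The field must be smooth on each of finitely many closed time intervals that subdivide $[0,T]$.
\end{Definition}

Durations add under composition, and can be increased by appending the zero field. Suppose that $\Phi_s$, $0\le s\le s_1$, is a smooth family of diffeomorphisms with $\Phi_0=\mathrm{id}$. Its velocity field $b=(\partial_s\Phi_s)\circ\Phi_s^{-1}$ satisfies
\begin{equation}\label{velocity}
Db\circ\Phi_s=(\partial_sD\Phi_s)(D\Phi_s)^{-1}.
\end{equation}
If $\|Db\|\le K$ and $|b(0,s)|\le2K$, then rescaling time shows that $\Phi_{s_1}$ has duration $Ks_1$.

\subsection{Realization of a flow by a Hamiltonian}

We use Wells's extension theorem \cite{Wells}, in the form of \cite[Theorem 3.4]{ALM}. Let $f$ be a scalar function and $G$ a vector field on a subset of $\R^n$, and let $K>0$. Suppose that for all $a,b$ in this subset,
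\begin{equation}\label{wells}
f(b)\le f(a)+\tfrac12\langle G(a)+G(b),b-a\rangle+\tfrac K4|a-b|^2-\tfrac1{4K}|G(a)-G(b)|^2 .
\end{equation}
Then $f$ extends to a $C^1$ function on $\R^n$ whose gradient is $K$-Lipschitz and extends $G$.

\begin{Lemma}\label{extend}
Let $B:\R^d\times[0,t]\to\R^d$ be smooth and compactly supported, with $\|D_\xi B(\xi,\tau)\|\le\eps_1$ for some $\eps_1\in(0,\eps)$. Then there is a smooth function $k(\xi,\zeta,\tau)$ on $\R^{2d}\times[0,t]$ that equals $\langle B(\xi,\tau),\zeta\rangle$ for small $|\zeta|$ and satisfies $\|D^2_{(\xi,\zeta)}k\|\le\eps$.
\end{Lemma}

\begin{proof}
Put $k_0=\langle B(\xi,\tau),\zeta\rangle$ and $\nu=(\eps-\eps_1)/10$. We have $\|D^2k_0\|\le\eps_1+C_B|\zeta|$, with $C_B$ depending on $B$. Take $\omega$ as in \eqref{cutoff}, with $r_0\le1$ so small that $C_BAr_0\le\nu$.

For fixed $\tau$, consider the data $f=0$ and $G=(0,B)$ on the plane $\{\zeta=0\}$. They satisfy \eqref{wells} with $K=\eps_1$, because $G$ is normal to the plane and $\eps_1$-Lipschitz. Apply the extension theorem at the nodes of a fine grid in $\tau$. Mollify each extension at a small scale, and combine the results by a smooth partition of unity in $\tau$. Since $B$ is bounded and uniformly continuous, we obtain in this way a smooth $k_1$ with
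\[
\|D^2k_1\|\le\eps_1,\qquad |k_1-k_0|+|\nabla(k_1-k_0)|\le r_0^2\ \text{ on }\{\zeta=0\}.
\]
For $r_0\le|\zeta|\le Ar_0$, Taylor's formula gives $|k_1-k_0|\le3|\zeta|^2$ and $|\nabla(k_1-k_0)|\le3|\zeta|$. Hence $k=\omega(\zeta)k_0+(1-\omega(\zeta))k_1$ satisfies $\|D^2k\|\le\eps_1+\nu+6\nu+3\nu=\eps$.
\end{proof}

Write $\ell(\tau)=\sqrt{\cosh2\tau}$ and $\ell=\ell(t)$, and set
\[
c_{\cF}=\frac{e^t\sinh t}{2\cosh2t},\qquad c_{\cG}=\frac{e^t\cosh t}{2\cosh2t}.
\]

\begin{Lemma}\label{realize}
Let $E$ have duration $T<\eps t$, and let $R_0>0$. There are $H^+,H^-\in\cH$ with the following properties.
\begin{enumerate}
\item[(i)] For both Hamiltonians, the identities
\begin{equation}\label{FG}
\cF(v)=c_{\cF}|E(\ell v)|^2,\qquad \cG(v)=c_{\cG}|E(\ell v)|^2
\end{equation}
hold in a neighbourhood of each $v$ with $|v|\le R_0$ and $|E(\ell v)|\ge1$.
\item[(ii)] Their solutions satisfy $\pm\varphi^\pm(0,t)\ge c\min\{\eps,\eps t-T\}$.
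\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: the vector field.} Let $t_1=\min\{1,(\eps t-T)/(2\eps)\}$, so that $T<\eps(t-t_1)$. Reparametrize the flow defining $E$ smoothly, at a speed whose maximum is below $\eps$, pausing at the subdivision times. We get a smooth field $b(\alpha,\tau)$ on $\R^d\times[0,t]$ that vanishes for $\tau$ in a neighbourhood of $[t-t_1,t]$ and has time-$t$ map $E$. It satisfies $\sup\|Db\|<\eps$ and $|b(\alpha,\tau)|\le2+|\alpha|$.

Multiply $b$ by a cutoff $\omega(\alpha)$ from \eqref{cutoff}. Take $r_0\ge1$ so large that trajectories starting in $\{|\alpha|\le\ell(R_0+1)\}$ are unchanged. This increases $\sup\|Db\|$ by at most $3\nu$. For small $\nu$, the new field $b$ is compactly supported and still has $\sup\|Db\|<\eps$.

\emph{Step 2: the Hamiltonian.} For each $\tau$, introduce the orthonormal coordinates
\[
\xi=\frac{-x\sinh\tau+p\cosh\tau}{\ell(\tau)},\qquad \zeta=\frac{x\cosh\tau+p\sinh\tau}{\ell(\tau)}.
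\]
Let $\beta=\ell(\tau)/\ell\le1$ and $B(\xi,\tau)=\beta\, b(\xi/\beta,\tau)$. Take $k$ from Lemma \ref{extend} and set $h(x,p,t-\tau)=k(\xi,\zeta,\tau)$. After multiplying by a cutoff in time that equals $1$ on the time support of $b$, we may assume that $h=0$ for $s\le t_1$. Conditions (A1)--(A3) hold, since at the origin $h=0$ and $|\nabla h|=|B(0,\tau)|\le2$.

Let $\alpha'=b(\alpha,\tau)$ with $\alpha(0)=\ell v$, and put $a=\alpha/\ell$. Consider the curve
\begin{equation}\label{shot}
\gamma=-a\sinh\tau,\qquad p=a\cosh\tau .
\end{equation}
On it $\zeta=0$, $\xi=\beta\alpha$ and $B=\ell(\tau)a'$. Therefore $h=0$, $\partial_xh=a'\cosh\tau$ and $\partial_ph=a'\sinh\tau$ along the curve, and so it solves \eqref{back}. The integrand of \eqref{lax} equals
\[
-\langle p,\gamma'\rangle-\tfrac12|a|^2=\big(\tfrac14|a|^2\sinh2\tau\big)'.
\]
Thus $\cF(v)=\frac12e^t\sinh t\,|a(t)|^2=c_{\cF}|\alpha(t)|^2$. Also $R(v)=e^ta(t)$, so Lemma \ref{basic}(i) gives $\cG(v)=c_{\cG}|\alpha(t)|^2$. This is \eqref{FG} for $|v|\le R_0+1$.

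\emph{Step 3: hiding the value.} Define $H^\pm$ by
\[
h^\pm=h\mp c_0\eps\,\chi(s/t_1)\,\chi\big(3|(x,p)|\big).
\]
The new term vanishes for $s\ge t_1$, and $h$ vanishes for $s\le t_1$. So $H^\pm\in\cH$ for a small absolute constant $c_0$.

For $s\le t_1$, the curve \eqref{shot} has norm $\beta|\alpha(t)|$. Here $\beta\ge e^{-1}>\frac13$, because $(\log\ell(\tau))'\le1$ and $t_1\le1$. The curves starting near a vector $v$ as in (i) therefore miss the support of the new term. This proves (i).

Finally, take the vector $v^*$ for which $\alpha(t)=0$. Its curve rests at the origin for $s\le t_1$, where the new term has zero gradient. So it remains a bi-characteristic, with $R(v^*)=0$. By Lemma \ref{basic}(iii),
\[
\pm\varphi^\pm(0,t)=c_0\eps\int_0^{t_1}\chi(s/t_1)\,ds\ge\tfrac12c_0\eps t_1 .\qedhere
\]
\end{proof}

\subsection{A false minimizer in duration close to $\pi/2$}

Let $d\ge2$. Given a unit vector $w$, write $v=y+zw$ with $y\perp w$, and put $r=|y|$. Define
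\[
U(v)=|v|^2+(1+|v|)^2\ge1 .
\]
We construct a flow map whose squared norm equals $U$ outside a small ball and a double cone around $\pm w$. The point is that $U$ does not depend on $w$. In the rest of this section $0<\delta\le\delta_0$, where $\delta_0<\frac14$ is a sufficiently small absolute constant. The constants in $O(\delta)$ are absolute.

\begin{Lemma}\label{tilt}
For every unit vector $w$, every $\rho\in(0,1]$ and every $S\ge0$, there is a map $\Psi$ of duration $\pi/2+C(\delta+S)$ such that
\[
|\Psi(v)|^2=U(v)\qquad\text{whenever }\ |v|>4\rho\ \text{ and }\ |z|<\delta e^Sr .
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: a radial displacement.} For $r>0$ and $|z|\le2\delta r$, let $q(r,z)$ be the larger root of
\begin{equation}\label{quad}
q^2+(1+z+q)^2=U(v).
\end{equation}
Thus $q=\frac12(\sqrt W-1-z)$, where
\[
W=(1+2|v|)^2-2z-z^2=(1+2r)^2(1+O(\delta)).
\]
We have $q(r,0)=r$, and
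\begin{align*}
\partial_rq&=\frac{(1+2|v|)\,r}{|v|\sqrt W}=1+O(\delta),\\
\partial_zq&=\frac{(1+2|v|)\,z}{|v|\sqrt W}-\frac{1+z}{2\sqrt W}-\frac12=-\frac{1+r}{1+2r}+O(\delta).
\end{align*}
Fix a smooth odd function $\psi$ with $0\le\psi'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. For $r>0$ and all $z$, define
\[
\sigma(r,z)=\Big(1-\chi\Big(\frac r{2\rho}\Big)\Big)\Big[r-q\Big(r,\ \delta r\,\psi\Big(\frac z{\delta r}\Big)\Big)\Big].
\]
Then $\sigma=0$ for $r\le\rho$, and we extend it by zero to $r=0$. Also $\sigma=r-q(r,z)$ when $r\ge2\rho$ and $|z|\le\delta r$. The $r$-derivative of $\delta r\psi(z/(\delta r))$ is $O(\delta)$, and $\frac12\le\frac{1+r}{1+2r}\le1$. Consequently
\begin{equation}\label{sigma}
|\sigma|\le C\delta r,\qquad |\partial_r\sigma|\le C\delta,\qquad 0\le\partial_z\sigma\le1+C\delta .
\end{equation}

\emph{Step 2: two simultaneous shears.} Choose a smooth $f$ on $[0,\infty)$ that is constant near $0$, has $0\le f'\le1$, and equals $1+r$ for $r\ge\rho/2$. Then $1\le f(0)\le2$. For $0\le s\le\pi/2$, put $\theta=\tan(s/2)$ and
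\[
r_s=r-\sigma(r,z)\sin s,\qquad \Phi_s(v)=\frac{r_s}{r}\,y+\big(z+\theta f(r_s)\big)w,
\]
with $r_s/r=1$ on the axis. By \eqref{sigma}, $r_s\ge r/2$, and for fixed $z$ the map $r\mapsto r_s$ is an increasing diffeomorphism of $[0,\infty)$ equal to the identity near $0$. So the $\Phi_s$ form a smooth family of diffeomorphisms, with $\Phi_0=\mathrm{id}$. By \eqref{quad},
\begin{equation}\label{band}
|\Phi_{\pi/2}(v)|^2=U(v)\qquad\text{for }r\ge2\rho,\ |z|\le\delta r .
\end{equation}

We now bound the velocity field $b$ of this family. A dot denotes $\partial_s$, and we use
\[
\dot\theta=\frac1{1+\cos s}\le1,\qquad \theta\sin s=1-\cos s,\qquad \theta(1+\cos s)=\sin s .
\]
The point $\Phi_s^{-1}(0)$ lies on the axis, so $|b(0,s)|=\dot\theta f(0)\le2$. Where $r\le\rho$, the matrix \eqref{velocity} is $\dot\theta f'(r)\,w\,(y/r)^T$, which has norm at most $1$.

Where $r>\rho$, we have $f'(r_s)=1$. The derivative $D\Phi_s$ preserves the plane spanned by $y/r$ and $w$, and also its orthogonal complement. On the complement it is multiplication by $r_s/r$, which contributes $O(\delta)$ to \eqref{velocity}. On the plane, in the basis $(y/r,w)$, it is
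\[
J=\begin{pmatrix}1&0\\ \theta&1\end{pmatrix}\begin{pmatrix}1-\partial_r\sigma\sin s&-\partial_z\sigma\sin s\\0&1\end{pmatrix}.
\]
By \eqref{sigma}, $\dot JJ^{-1}=A_\lambda+O(\delta)$, where $\lambda=\min\{\partial_z\sigma,1\}\in[0,1]$ and
\[
A_\lambda=\begin{pmatrix}0&0\\ \dot\theta&0\end{pmatrix}+\lambda\cos s\begin{pmatrix}\theta&-1\\ \theta^2&-\theta\end{pmatrix}.
\]
Clearly $\|A_0\|\le1$. For the orthonormal vectors $\be_1=(\cos s,\sin s)$ and $\be_2=(-\sin s,\cos s)$, the identities for $\theta$ give
\[
A_1\be_1=\frac{\cos s}{1+\cos s}\,\be_2,\qquad A_1\be_2=-\be_1 .
\]
So $\|A_1\|=1$, and $\|A_\lambda\|\le1$ by convexity. Hence $\|Db\|\le1+C\delta$, and $\Phi_{\pi/2}$ has duration $\pi/2+C\delta$.

\emph{Step 3: narrowing the cone.} The vector field
\[
\Big(1-\chi\Big(\frac{|v|}\rho\Big)\Big)\Big(\frac{z^2}{|v|^2}\,v-zw\Big)
\]
is smooth, vanishes near the origin, is $C$-Lipschitz, and is tangent to the spheres centred at the origin. Its time-$S$ map $\Theta$ has duration $CS$ and preserves $|v|$. For $|v|\ge\rho$ and $r>0$, the ratio $z/r$ has derivative $-z/r$ along this flow. So $\Theta$ maps the region in the statement into the region in \eqref{band}. Take $\Psi=\Phi_{\pi/2}\circ\Theta$.
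\end{proof}

\subsection{Hiding the location of the false minimizer}

A query at the origin could reveal $w$. We prevent this by small random translations at many scales. Given $M\ge1$ and points $u_1,\dots,u_M$ in the unit ball, set
\[
\rho_j=\Big(\frac\delta{10M}\Big)^{j-1},\qquad N_j(v)=v-\delta\rho_j\,\chi\Big(\frac{|v|}{\rho_j}\Big)u_j,\qquad N^k=N_k\circ\dots\circ N_1,\qquad N^0=\mathrm{id}.
\]

\begin{Lemma}\label{nested}
Let $1\le k\le M$.
\begin{enumerate}
\item[(i)] If $|N^k(v)|>\rho_{k+1}$, then $N^M=N^k$ near $v$.
\item[(ii)] If $v,u_1,\dots,u_{k-1}$ are fixed and $u_k$ is uniform in the unit ball, then $|N^k(v)|\le\rho_{k+1}$ has probability at most $1/(10M)$.
\item[(iii)] $N^M$ has duration $C\delta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $j>k$, the map $N_j$ is the identity outside the ball of radius $\rho_{k+1}$. This gives (i).

If $|N^k(v)|\le\rho_{k+1}$, then $|N^{k-1}(v)|\le2\delta\rho_k<\rho_k/2$. In that case $N_k$ is translation by $-\delta\rho_ku_k$ near $N^{k-1}(v)$. So $u_k$ lies within $1/(10M)$ of the fixed point $N^{k-1}(v)/(\delta\rho_k)$, which gives (ii).

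For (iii), fix $v$. Let $k$ be the first index with $|N^k(v)|>\rho_{k+1}$, or $k=M$ if there is none. Along the orbit of $v$, the factors before $N_k$ are locally translations, and those after it are locally the identity. Hence $\|DN^M-I\|\le C\delta$. Also $|N^M(v)-v|\le2\delta$. The family $v+s(N^M(v)-v)$, $0\le s\le1$, therefore consists of diffeomorphisms, and its velocity field satisfies $\|Db\|\le C\delta$ and $|b|\le2\delta$.
\end{proof}

\subsection{The exponential bound}

Combining Lemmas \ref{realize}, \ref{tilt} and \ref{nested}, we obtain the main result.

\begin{Theorem}\label{thmlower}
There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $\eps\in(0,1)$, $\Delta=\eps t-\pi/2>0$ and $0<\eta\le c\min\{\eps,\Delta\}$. Then, for the class defined by (A1)--(A3),
\[
Q_\infty>\tfrac1{10}\exp\big(c\,d\min\{\Delta,\Delta^2\}\big).
\]
\end{Theorem}

\begin{proof}
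Put $\delta=c_1\min\{1,\Delta\}$ and $S=c_1\Delta$. Choose the absolute constant $c_1\le\delta_0$ so that the durations in Lemmas \ref{tilt} and \ref{nested} add up to at most $T:=\pi/2+\Delta/2$. Let
\[
\pi_0=(1+\delta^2e^{2S})^{-(d-1)/2}.
\]

Fix $v\neq0$ and let $w$ be uniform on the unit sphere. The ratio $r^2/|v|^2$ has density proportional to $u^{(d-3)/2}(1-u)^{-1/2}$ on $(0,1)$. Rescaling the variable of integration shows that, for $a\in(0,1)$, this ratio is at most $a$ with probability at most $a^{(d-1)/2}$. Consequently
\begin{equation}\label{cap}
\mathbb P\big(|z|\ge\delta e^Sr\big)\le\pi_0 .
\end{equation}

Consider an algorithm that makes $M\le1/(10\pi_0)$ queries. Choose $u_1,\dots,u_M$ and $w$ uniformly, independently of each other and of the seed. Take $\Psi$ from Lemma \ref{tilt} with $\rho=\rho_{M+1}/4$, reading $\rho_1=1$ if $M=0$. The map $E=\Psi\circ N^M$ has duration $T<\eps t$.

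We first run the algorithm on fictitious answers. Its $k$th query $v_k$ is answered with the derivatives at $v_k$ of
\begin{equation}\label{fict}
v\mapsto c_{\cF}\,U(N^k(\ell v))\qquad\text{and}\qquad v\mapsto c_{\cG}\,U(N^k(\ell v)).
\end{equation}
If the point $n_k:=N^k(\ell v_k)$ is zero, we answer with zeros. In this run, $v_k$ depends only on the seed and on $u_1,\dots,u_{k-1}$, and nothing depends on $w$. Call the run \emph{bad} if, for some $k$, one of the following holds:
\begin{enumerate}
\item[(a)] $|n_k|\le\rho_{k+1}$;
\item[(b)] $n_k\ne0$, and $n_k$ lies in the cone $\{|z|\ge\delta e^Sr\}$;
\item[(c)] $|v_k|>R_0$.
\end{enumerate}
By Lemma \ref{nested}(ii), (a) occurs for some $k$ with probability at most $1/10$. By \eqref{cap}, the same is true of (b). We choose the number $R_0$ so large that it is also true of (c). By Fubini's theorem, we can now fix $u_1,\dots,u_M,w$ so that the run is bad with probability at most $3/10$ over the seed. Let $H^\pm$ be given by Lemma \ref{realize} for this $E$ and this $R_0$.

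Take a seed for which the run is not bad. By Lemmas \ref{nested}(i) and \ref{tilt}, for $v$ near $v_k$ we have
\[
|E(\ell v)|^2=U(N^k(\ell v))\ge1 .
\]
By Lemma \ref{realize}(i), the answers \eqref{fict} are then the true answers for both $H^+$ and $H^-$. By induction on $k$, both true runs coincide with the fictitious one, so they have the same output.

By Lemma \ref{realize}(ii), the two values $\varphi^\pm(0,t)$ differ by more than $2\eta$ if $c$ is small. For such a seed, at most one of the two runs succeeds. The two success probabilities therefore add up to at most $1+\frac3{10}<\frac43$, and one of them is below $\frac23$. This proves $Q_\infty>1/(10\pi_0)$.

Finally, $\log(1+\delta^2e^{2S})$ is at least $\delta^2/2$ at $S=0$, and its $S$-derivative is at least $\delta^2$ for $S\ge0$. Hence
\[
\log\frac1{\pi_0}\ge\frac d4\,\delta^2\Big(\frac12+S\Big)\ge c\,d\min\{\Delta,\Delta^2\}.\qedhere
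\]
\end{proof}

\noindent\textbf{Remark 1}: In a run that is not bad, $\frac12|R(v_k)|^2\ge c_{\cF}+c_{\cG}\ge\frac12$ for every $k$. No query comes close to passing the certificate, although the minimizer is the only critical point.

\medskip
\noindent\textbf{Remark 2}: The hard Hamiltonians are $C^\infty$, but their third derivatives are very large because Lemma \ref{nested} uses $M$ scales. Some growth with $d$ is necessary. Indeed, $F=\frac12|R|^2$ satisfies $|\nabla F|^2\ge2m^2F$. A dimension-independent bound on $\|D^3h\|$ would give such a bound on $\|D^2F\|$ on sublevel sets. Gradient descent would then converge at a rate independent of $d$ \cite{Polyak}. The conjectures of \cite{CDOY} ask only for $C^2$ regularity of $H$.

\medskip
\noindent\textbf{Remark 3}: The theorem makes no claim about methods that use the vector $R(v)$, such as Newton's method for the equation $R(v)=0$.

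\section{Numerical methods}\label{sec4}

\subsection{Descent before the critical horizon}

\begin{Lemma}\label{mono}
If $H\in\cH$ and $t\le\pi/(2\eps)-1$, then $\langle DR(v)\be,\be\rangle\ge\mu:=c\eps L$ for every $v$ and every unit vector $\be$.
\end{Lemma}

\begin{proof}
In \eqref{jacobi}, put $\kappa=|Y|/|X|\le1$. By the Cauchy-Schwarz inequality, for almost every $\tau$,
\[
\kappa'\le-2\kappa+\frac{|\Xi_2|+\kappa|\Xi_1|}{|X|}\le-2\kappa+\eps(1+\kappa^2)\le-2\kappa+2\eps .
\]
So $\kappa\le\eps+(1-\eps)e^{-2\tau}$, and
\[
\int_0^t\kappa^2\,d\tau\le\eps^2t+\eps(1-\eps)+\tfrac14(1-\eps)^2\le\tfrac\pi2+\tfrac13<1.92 .
\]
The unit vector $X/|X|$ moves at speed at most $|\Xi_1|/|X|\le\eps(1+\kappa^2/2)$. The angle between $X(t)$ and $\be$ is therefore at most $\eps(t+0.96)\le\pi/2-0.04\,\eps$. Since $|X(t)|\ge m\ge e^{-\sqrt2\pi}L$, the claim follows.
\end{proof}

We minimize $f=|R|=\sqrt{2(\cF+\cG)}$, which is $L$-Lipschitz. The method combines the perceptron argument \cite{Nov} with the device of sampling a gradient at a random point of a segment, due to Zhang, Lin, Jegelka, Sra and Jadbabaie \cite{Zhang}.

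With queries of order $1$, put $G=L$, $\bar f=f$ and $\hat g=\nabla f$. With queries of order $0$, put $G=dL$, let $\bar f$ be the average of $f$ over balls of a radius $\sigma$ specified below, and use the standard estimator
\[
\hat g(v)=\frac d\sigma\big(f(v+\sigma\xi)-f(v)\big)\xi ,
\]
with a fresh uniformly random unit vector $\xi$. In both cases $|\hat g|\le G$ and $\EE\hat g=\nabla\bar f$; in the second case this is the divergence theorem.

\begin{algorithm}
Start from $v=0$. Repeat the following round, stopping if $f(v)=0$.
\begin{itemize}
\item[\textbf{1}:] Set $\varrho=\mu f(v)/(8L^2)$, $\sigma=\varrho\mu^2/(32GL)$, $n=\lceil8G^2/\mu^2\rceil$ and $u_0=0$.
\item[\textbf{2}:] For $k=0,\dots,n-1$, set $v_k=v-\varrho u_k/|u_k|$, or $v_k=v$ if $u_k=0$. Draw $\tilde v_k$ uniformly from the segment $[v,v_k]$, and set $u_{k+1}=u_k+\hat g(\tilde v_k)$.
\item[\textbf{3}:] Replace $v$ by a point $v_k$ with the least value of $f$.
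\end{itemize}
After the last round, return $\cF(v)$.
\end{algorithm}

\begin{Theorem}\label{thmupper}
Let $\eps,\eta\in(0,1)$ and $0<t\le\pi/(2\eps)-1$. Then, for the class defined by (A1)--(A3), we have $Q_1\le C\eps^{-5}\Lambda$ and $Q_0\le Cd^3\eps^{-5}\Lambda$.
\end{Theorem}

\begin{proof}
Consider one round, and let $\be=R(v)/|R(v)|$. If $|\tilde v-v|\le2\varrho$, then $|R(\tilde v)-R(v)|\le\mu f(v)/(4L)$. So $R(\tilde v)\ne0$, and the unit vector $\tilde\be$ in its direction satisfies $|\tilde\be-\be|\le\mu/(2L)$. By Lemma \ref{mono},
\[
\langle\nabla f(\tilde v),\be\rangle=\langle\tilde\be,DR(\tilde v)\be\rangle\ge\mu/2 .
\]
Since $\sigma\le\varrho$, it follows that $\EE\langle u_n,\be\rangle\ge n\mu/2$.

Let $D=f(v)-\min_kf(v_k)$ be the decrease in this round. It is nonnegative because $v_0=v$. Integration along the segment gives
\[
\EE\big[\langle\hat g(\tilde v_k),u_k\rangle\,\big|\,u_k\big]=\frac{|u_k|}\varrho\big(\bar f(v)-\bar f(v_k)\big)\le\frac{kG}\varrho\,(D+2L\sigma).
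\]
Expanding $|u_{k+1}|^2$ and summing over $k$, we get
\[
\frac{n^2\mu^2}4\le\EE|u_n|^2\le nG^2+\frac{n^2G}\varrho\,(\EE D+2L\sigma).
\]
By the choice of $n$ and $\sigma$,
\[
\EE D\ge\frac{\varrho\mu^2}{16G}=\frac{\mu^3}{128L^2G}\,f(v).
\]
Since $f(0)\le2e^{2t}$, after $CL^2G\mu^{-3}\Lambda$ rounds we have $\EE f(v)\le\sqrt{2\eta}/3$. By Markov's inequality, $\frac12f(v)^2\le\eta$ with probability at least $2/3$. Lemma \ref{basic}(i) then gives $|\cF(v)-\varphi(0,t)|\le\eta$. Each round uses at most $CG^2/\mu^2$ queries, so the total is at most $C(G/L)^3\eps^{-5}\Lambda$.
\end{proof}

Theorems \ref{thmlower} and \ref{thmupper} leave the dependence on $d$ undecided only for $\pi/(2\eps)-1<t\le\pi/(2\eps)$.

\subsection{Exhaustive search}

\begin{Proposition}\label{propgrid}
For the class defined by (A1)--(A3) and every $t>0$, we have $Q_0\le C(5e^{3\eps t})^d\Lambda$.
\end{Proposition}

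\begin{proof}
By Lemma \ref{basic}(ii), $v^*$ lies in the ball of radius $f(v)/m$ around any point $v$. This ball has a net of mesh $f(v)/(2L)$ with at most $(1+4L/m)^d\le(5e^{3\eps t})^d$ points. At one of them, $f$ is at most $f(v)/2$. Starting from $v=0$, at most $C\Lambda$ such halvings give $\frac12f^2\le\eta$, and we return the value of $\cF$.
\end{proof}

\subsection{Iteration over curves}

Finally we verify that the control problems themselves have no curse of dimensionality. The method is a standard one, Picard iteration with Monte Carlo quadrature. Random quadrature is used because (A1)--(A3) give no bound on time derivatives.

\begin{Proposition}\label{propcurve}
For every $t>0$, there is a randomized algorithm that, for every $H\in\cH$, computes $\varphi(0,t)$ within $\eta$ with probability at least $2/3$. Its number of pointwise evaluations of $H$ and $\nabla H$ is bounded by a universal polynomial in $t$, $1/\eta$ and $1/(1-\eps)$, independent of $d$.
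\end{Proposition}

\begin{proof}
In this proof, $\|\cdot\|_2$ is the norm of $L^2(0,t)$, and $P$ denotes universal polynomials in $t$ and $1/(1-\eps)$. For $u=(u_1,u_2)$, let $\cK u=(\gamma,p)$ solve
\[
\dot\gamma=p+u_2,\qquad \dot p=\gamma-u_1,\qquad \gamma(t)=0,\qquad p(0)=\gamma(0).
\]
Explicitly,
\begin{align*}
(p-\gamma)(s)&=-\int_0^se^{\tilde s-s}(u_1+u_2)(\tilde s)\,d\tilde s,\\
(p+\gamma)(s)&=e^{s-t}(p-\gamma)(t)-\int_s^te^{s-\tilde s}(u_2-u_1)(\tilde s)\,d\tilde s .
\end{align*}
So $\cK$ has an explicit kernel with $\|K(s,\tilde s)\|\le C$. Integrating $\frac d{ds}\langle\gamma,p\rangle$ gives
\[
-|\gamma(0)|^2=\|\cK u\|_2^2+\int_0^t\big(\langle p,u_2\rangle-\langle\gamma,u_1\rangle\big)\,ds,
\]
and hence $\|\cK u\|_2\le\|u\|_2$. The bi-characteristic $Z^*$ of $v^*$ satisfies $Z^*=\cK\nabla h(Z^*,\cdot)$. In particular $\|Z^*\|_2\le2\sqrt t/(1-\eps)$.

Let $Z_0=0$. At each step draw fresh independent uniform times $s_1,\dots,s_n\in[0,t]$, and set
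\[
Z_{k+1}=\frac tn\sum_{i=1}^nK(\cdot,s_i)\,\nabla h(Z_k(s_i),s_i).
\]
Given $Z_k$, this has mean $\cK\nabla h(Z_k,\cdot)$ and $L^2$ variance at most $Ct^2\|\nabla h(Z_k,\cdot)\|_2^2/n$. Thus $e_k=\EE\|Z_k-Z^*\|_2^2$ satisfies $e_{k+1}\le\eps^2e_k+P(1+e_k)/n$. For $n$ above a polynomial threshold, we obtain
\[
e_k\le P\Big(\Big(\frac{1+\eps}2\Big)^k+\frac1n\Big),\qquad \EE\sup_s|Z_k(s)|\le P .
\]
The second bound follows from the first and from the boundedness of the kernel.

By Lemma \ref{basic}(iii),
\[
\varphi(0,t)=\tfrac12(\cF-\cG)(v^*)=\int_0^tI(Z^*(s),s)\,ds,\qquad I(Z,s)=\tfrac12\langle Z,\nabla h(Z,s)\rangle-h(Z,s).
\]
We have $|I(0,s)|\le2$ and $|\nabla I|\le1+|Z|$. Replacing $Z^*$ by $Z_k$ therefore changes the integral by at most $P\sqrt{e_k}$ in expectation. Estimating the new integral from $n$ fresh uniform times adds an error with conditional mean zero and standard deviation at most $Ct(1+\sup|Z_k|^2)/\sqrt n$. The inequalities of Markov and Chebyshev finish the proof, with $k$ and $n$ polynomially large.
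\end{proof}

\end{document}
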